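# Multilevel Clustering via Truncated Wasserstein Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Wasserstein means summarize each of $m$ data groups by a measure with $k$ atoms, and cluster these measures around global means. The support of a global mean can grow with $m$, so in practice it is capped at $L$ atoms. We ask how much the cap can raise the optimal objective. For bounded data in $\mathbb R^d$ and arbitrary $m$, the worst-case increase is
$$L^{-\alpha_d+o(1)},\qquad \alpha_d=\frac12+\frac1{2d}+\frac2{d+1}.$$
We prove this for every fixed $k\ge2$ in the plane ($\alpha_2=17/12$) and in space ($\alpha_3=7/6$), and for $k=2$ in every dimension $d\ge2$. In the remaining cases we locate the exponent to within $1/d$. The rate is faster than those given by quantization, by sampling and by optimal approximation of zonoids. It is attained by global means supported on rational points with bounded denominators.

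## 1 Introduction

When observations come in groups, one often wants to cluster both the points inside each group and the groups themselves. Ho et al. (2017) do this with a single optimization problem, multilevel Wasserstein means (MWM). Each group receives a local measure with at most $k$ atoms. Each cluster of groups receives a global mean, which is a Wasserstein barycenter (Agueh & Carlier, 2011) of its local measures.

A barycenter of $m$ such measures can be chosen with at most $m(k-1)+1$ atoms (Anderes et al., 2016). This is too many when $m$ is large, so the implementation of Ho et al. caps the number at a threshold $L$. Their theory concerns the problem without the cap. This paper determines what the cap costs. The distinctive feature of the question is that the local measures are arbitrarily numerous while each has few atoms.

Three lines of earlier work give bounds that do not depend on $m$. Quantizing a barycenter costs $O(L^{-2/d})$ (Graf & Luschgy, 2000). Sampling from it costs $O(L^{-1/2})$ for fixed $k$, by results on semi-discrete transport (del Barrio et al., 2024; Portales et al., 2025). When $k=2$ the transport potentials are hinge functions, so the approximation of zonoids by zonotopes gives $O(L^{-1/2-3/(2d)})$ (Matoušek, 1996; Siegel, 2023). This last rate is optimal for integrating all hinge functions simultaneously (Bourgain et al., 1989). We show that it is not optimal for barycenters.

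| Exponent of $1/L$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Quantization or sampling, any $k$ | $1$ | $2/3$ | $1/2$ |
| Zonoid approximation, $k=2$ | $5/4$ | $1$ | $\frac12+\frac3{2d}$ |
| This paper, $k=2$ | $17/12$, sharp | $7/6$, sharp | $\alpha_d$, sharp |
| This paper, $k\ge3$ | $17/12$, sharp | $7/6$, sharp | in $[\frac12+\frac3{2d},\alpha_d]$ |

We remove atoms by repeated partial coloring, as Matoušek and Siegel do. The improvement comes from incidence geometry. We use the high-low method of Roth (1972) and Guth et al. (2019). In the plane we also use the incidence theorem of Cohen et al. (2025), together with their idea of rescaling rectangles of all shapes.

Our contributions are (i) a sparsification theorem for Wasserstein means, (ii) a low-rank approximation theorem for half-planes, on which its planar case rests, and (iii) an arithmetic construction that gives the matching lower bound.

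Section 2 fixes notation. Section 3 formulates the truncated problem and states the upper bounds, Section 4 shows their optimality, and Section 5 discusses what remains open. The appendices contain the quoted results and all proofs.

## 2 Background

Fix $d,k\ge2$. Let $\Theta$ be the closed unit ball of $\mathbb R^d$, and let $\mathcal O_k$ be the set of probability measures on $\Theta$ with at most $k$ atoms. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $k$ unless indicated otherwise.

**Wasserstein distances.** The squared distance $W_2^2(H,G)$ is the least value of $\int|x-y|^2d\pi$ over couplings $\pi$ of $G$ and $H$. For $G=\sum_ip_i\delta_{x_i}$, Kantorovich duality reads
$$W_2^2(H,G)=\int|y|^2dH+\int|x|^2dG-2\min_{b}\Big\{\int\max_i(x_i\cdot y-b_i)\,dH(y)+p\cdot b\Big\}.\tag{1}$$
If $b$ is optimal, an optimal coupling sends $y$ only to atoms $x_i$ that attain the inner maximum.

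**Multilevel Wasserstein means.** Let $P^1,\dots,P^m$ be the empirical measures of $m$ groups of points in $\Theta$. With $M$ global clusters, MWM minimizes
$$\sum_{j=1}^mW_2^2(G_j,P^j)+\frac1m\sum_{j=1}^m\min_{i\le M}W_2^2(G_j,H_i)\tag{2}$$
over $G_j\in\mathcal O_k$ and probability measures $H_1,\dots,H_M$ on $\Theta$ (Ho et al., 2017, Eq. (5)).

## 3 Clustering with truncated global means

**Problem formulation.** Let $\mathrm{OPT}$ be the infimum of (2), and let $\mathrm{OPT}_L$ be the infimum when every $H_i$ must lie in $\mathcal O_L$. The cost of truncation is
$$\Delta_{d,k}(L)=\sup\,(\mathrm{OPT}_L-\mathrm{OPT}),$$
where the supremum is over all $m$, all $M$ and all data sets in $\Theta$.

**High level idea.** Here is an informal account for $k=2$. Transport from a global mean to a local measure cuts the mean by a hyperplane. Reducing the mean to $L$ atoms misplaces a mass of about $L^{-1/2-1/(2d)}$ across each cut. One linear constraint cancels the first-order change in the objective. What remains is the cost of shifting each cut until the masses balance again.

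A cut must shift far only if it lies in a nearly empty slab. We show that such cuts span a space of low dimension. If their slabs are wider than $L^{-2/(d+1)}$, we can afford to balance them all exactly. The product of the misplaced mass and this width is $L^{-\alpha_d}$.

To state the results, put
$$\beta=\begin{cases}\alpha_d&\text{if }d\le3\text{ or }k=2,\\[2pt] \frac12+\frac3{2d}&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Let $\varepsilon>0$, let $G_1,\dots,G_m\in\mathcal O_k$, and let $H$ be a finitely supported probability measure on $\Theta$. For every $L\ge1$ there is $\widehat H\in\mathcal O_L$, supported on atoms of $H$, such that*
$$\frac1m\sum_jW_2^2(\widehat H,G_j)\le\frac1m\sum_jW_2^2(H,G_j)+C_\varepsilon L^{-\beta+\varepsilon}.$$

Applying this within each global cluster gives the following.

**Theorem 3.2.** *For every $\varepsilon>0$, we have $\Delta_{d,k}(L)\le C_\varepsilon L^{-\beta+\varepsilon}$.*

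## 4 Optimality results

**Theorem 4.1.** *For all $d,k,L\ge2$, we have $\Delta_{d,k}(L)\ge cL^{-\alpha_d}(\log L)^{-3}$. This holds already with $M=1$ and groups whose observations take at most two values.*

In particular,
$$\Delta_{d,k}(L)=L^{-\alpha_d+o(1)}\qquad\text{whenever }d\in\{2,3\}\text{ or }k=2.$$

**Remark:** (i) To guarantee a loss of at most $\delta$ for any number of groups, $\delta^{-12/17+o(1)}$ atoms per global mean are necessary and sufficient in the plane. In space the number is $\delta^{-6/7+o(1)}$. (ii) The upper bound leaves the local measures unchanged. It therefore also applies to the variant of MWM in which they share a set of $k$ atoms.

## 5 Discussion

We have determined the worst-case cost of the support threshold in MWM in dimensions two and three, and in all dimensions $d\ge2$ for two local clusters. Several questions remain. Firstly, for $d\ge4$ and $k\ge3$ our bounds do not match, because our argument loses too much near the places where transport cuts meet. Secondly, we have not tracked the dependence on $k$ or removed the factor $L^{o(1)}$, so the results do not certify a particular small threshold. Finally, the hard data sets are arithmetic, and natural generative models may have a faster rate.

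## References

Agueh, M. and Carlier, G. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.* 43, 2011.

Alexander, R. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.

Anderes, E., Borgwardt, S., and Miller, J. Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res.* 84, 2016.

Beck, J. and Chen, W. *Irregularities of Distribution*. Cambridge University Press, 1987.

Bourgain, J., Lindenstrauss, J., and Milman, V. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

Cohen, A., Pohoata, C., and Zakharov, D. Lower bounds for incidences. *Invent. Math.*, 2025. arXiv:2409.07658.

del Barrio, E., González-Sanz, A., and Loubes, J.-M. Central limit theorems for semi-discrete Wasserstein distances. *Bernoulli* 30, 2024.

Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

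Guth, L., Solomon, N., and Wang, H. Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29, 2019.

Ho, N., Nguyen, X., Yurochkin, M., Bui, H., Huynh, V., and Phung, D. Multilevel clustering via Wasserstein means. *ICML*, 2017.

Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015. arXiv:1203.5747.

Matoušek, J. Efficient partition trees. *Discrete Comput. Geom.* 8, 1992.

Matoušek, J. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

Portales, L., Pauwels, E., and Cazelles, E. Sample complexity of optimal transport barycenters with discrete support. arXiv:2505.21274, 2025.

Roth, K. F. On a problem of Heilbronn, II. *Proc. London Math. Soc.* 25, 1972.

Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

Siegel, J. W. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

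Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

## Appendix A

This appendix states the published results that we use. A *polyhedral set* is a Boolean combination of at most $k^2$ half-spaces. Distances between vectors are unnormalized Euclidean distances. Other notation is local to each appendix.

**Theorem A.1** (Matoušek, 1992). *Let $Y\subset\mathbb R^d$ be finite and $1\le D\le|Y|$. Then $Y$ can be partitioned into at most $D$ classes of size $\lesssim|Y|/D$ so that every half-space splits $\lesssim D^{1-1/d}$ classes.*

Consequently, for every $D>0$ there is a subspace $V\subset\mathbb R^Y$ with
$$\dim V\le D,\qquad \operatorname{dist}^2(1_A,V)\lesssim|Y|D^{-1/d}\quad\text{for all polyhedral }A.\tag{3}$$
Take the span of the class indicators. If $D<1$ take $V=0$, and if $D>|Y|$ take $V=\mathbb R^Y$.

**Theorem A.2** (Lovett & Meka, 2015, main partial coloring lemma). *Let $z_j\in\mathbb R^N$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|x\cdot z_j|\le c_j\|z_j\|$ for all $j$.*

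Their tolerance parameter has been sent to zero by compactness.

**Theorem A.3** (Yomdin & Comte, 2004, Chapter 4). *Let $Z$ be a subset of the unit ball of $\mathbb R^d$ defined by at most $s$ polynomial equations and inequalities of degree at most $s$. Then $Z$ has at most $C(d,s)$ connected components. Any two points of one component are joined in $Z$ by a curve of length at most $C(d,s)$.*

For the next result, a triple $(p,q,c)\in[-1,1]^3$ represents the point $(p,q)$ together with the line of slope $c$ through it. An *$(a,b)$-box* is a set of the form
$$\{(p+s,\ q+cs+s',\ c+s''):\ |s|\le a,\ |s'|\le ab,\ |s''|\le b\}.$$

**Theorem A.4** (Cohen et al., 2025, Theorems 1.9 and 1.7).

*(a) For $\gamma\in(3/2,2]$ and $\varepsilon>0$ there is $\eta_0>0$ such that the following holds for small $r$. Suppose $X\subset[-1,1]^3$ is $r$-separated, and every $(a,b)$-box with $ab\ge r$ contains at most $r^{-\eta_0}(ab)^\gamma|X|$ of its elements. Then for at least $r^{1+\varepsilon}|X|^2$ pairs in $X^2$, the point of the first element is within $r$ of the line of the second.*

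*(b) There is a smooth $\chi_0$, with $1_{[-0.4,0.4]}\le\chi_0\le1_{[-0.6,0.6]}$, that has the following property. Let $\mu$ and $\nu$ be finitely supported probability measures on points of $[-1,1]^2$ and on lines meeting that square. Put $\mathcal B(\rho)=\rho^{-1}\iint\chi_0(\operatorname{dist}(y,h)/\rho)\,d\mu(y)\,d\nu(h)$. If $\mu$ and $\nu$ give mass at most $\theta$ to every $\rho$-ball, then $|\mathcal B(\rho)-\mathcal B(\rho/2)|\lesssim\theta\rho^{-3/2}$.*

Lines are metrized by angle and offset. Part (b) is stated there for uniform measures on finite sets, and extends to weights by approximation.

**Theorem A.5** (Rudelson & Vershynin, 2013, Corollary 2.4). *Let $\xi$ be a vector of independent uniform signs, $\Pi$ an orthogonal projection of rank $s$, and $z$ a fixed vector. Then $\mathbb P(\|\Pi\xi-z\|<\sqrt s/2)\le2e^{-cs}$.*

## Appendix B

Here we prove the upper bounds. After a similarity, which changes only constants, we may assume that $\Theta$ is a ball inside $[0,1)^d$.

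**Lemma B.1.** *Let $G=\sum_ip_i\delta_{x_i}\in\mathcal O_k$, and let $H,\widehat H$ be finitely supported probability measures. Let $b$ be optimal in (1) for $H$. Put $\psi_i(y)=x_i\cdot y-b_i$ and $\psi=\max_i\psi_i$. For a nonempty proper set $S$ of indices, put $f_S=\max_{i\in S}\psi_i-\max_{i\notin S}\psi_i$. Then*
$$W_2^2(\widehat H,G)-W_2^2(H,G)\le\int(|y|^2-2\psi)\,d(\widehat H-H)+2k\max_S\int_0^\infty\big[\widehat H(f_S>s)-H(f_S>0)\big]_+ds.$$

*Proof.* We may assume that $G$ has exactly $k$ atoms; for a single atom the last term is absent. Let $b+t$ be optimal for $\widehat H$, and put $\widetilde\psi=\max_i(\psi_i-t_i)$. By (1), the left side equals
$$\int(|y|^2-2\psi)\,d(\widehat H-H)+2\Big(\int(\psi-\widetilde\psi)\,d\widehat H-p\cdot t\Big).$$
Order the indices so that $t_1\ge\dots\ge t_k$. For $1\le r<k$ put $\tau_r=t_r-t_{r+1}$ and $f_r=f_{\{1,\dots,r\}}$.

We have $\psi-\widetilde\psi\le t_1$, and $\psi-\widetilde\psi\le t_{r+1}+(f_r)_+$ for each $r$. At a given point, use the largest $r$ with $(f_r)_+\le\tau_r$, or the first inequality if there is no such $r$. This gives
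$$\psi-\widetilde\psi\le t_k+\sum_r\min\{\tau_r,(f_r)_+\}.$$
Also $p\cdot t=t_k+\sum_r\tau_r(p_1+\dots+p_r)$. An optimal coupling sends $\{f_r>0\}$ to $x_1,\dots,x_r$, so $p_1+\dots+p_r\ge H(f_r>0)$. The bracket is therefore at most $\sum_r\int_0^{\tau_r}[\widehat H(f_r>s)-H(f_r>0)]\,ds$. ∎

The next lemma selects the pairs of atoms between which mass will move.

**Lemma B.2.** *There is $K=K(d)$ with the following property. Given $K$ points in a cube of side $r$, two of them are joined by a curve $\Gamma$ of length $\lesssim r$ for which some signed measure*
$$\sigma=\mathrm{length}|_\Gamma-\sum_yc_y\delta_y,\qquad|c_y|\lesssim r,$$
*annihilates all polynomials of degree at most $d$. The sum is over the $K$ points.*

*Proof.* Rescale the cube to fit in the unit ball. Let $\Phi(z)$ be the vector of monomials of degree at most $d$. Let $\mathsf M$ be the matrix with columns $\Phi(y)$, and put $a(z)=\mathsf M^+\Phi(z)$, using the pseudoinverse. The set
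$$Z=\{z:\ |z|\le1,\ \ \|\mathsf Ma(z)-\Phi(z)\|^2=0,\ \ \|a(z)\|^2\le1\}$$
contains all $K$ points. Its defining polynomials have degree at most $2d$, whatever $K$ is. By Theorem A.3, if $K$ is large then two of the points are joined in $Z$ by a curve $\Gamma$ of bounded length. Take $c_y=\int_\Gamma a_y(z)\,d\,\mathrm{length}(z)$. ∎

**Blocks.** Fix $\varepsilon>0$ and $n$ distinct points of $[0,1)^d$, with $n$ large in terms of $\varepsilon$. Write $X\lessapprox X'$ for $X\le C_\varepsilon n^{C\varepsilon}X'$. Let $u\asymp n^{-1/d}$ be the least power of two with $Ku^{-d}\le n/2$.

Repeatedly choose a smallest dyadic cube of side at most $u$ that contains $K$ unused points. Declare these $K$ points a *block* $e$, with cube $Q_e$. At most $n/2$ points remain unused at the end, so the set $E$ of blocks has size $\asymp n$. When a cube is first chosen, each of its children holds fewer than $K$ unused points. Hence no cube is chosen more than $2^d$ times.

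Lemma B.2 gives each block a pair $y_e,y_e'$ and a measure $\sigma_e$. For a set $A$, define
$$\phi_A=\big(1_A(y_e)-1_A(y'_e)\big)_{e\in E}.$$
For a dyadic cube $Q$ of side at least $u$, let $E_Q=\{e:Q_e\subset Q\}$, and let $\phi_A^Q$ be the restriction of $\phi_A$ to $E_Q$. Let $I_Q(A,v)$ count the points of these blocks within distance $v$ of $\partial A$. We omit $Q$ when it is $[0,1)^d$.

An approximation of $1_A$ on the points $y_e,y_e'$ yields one of $\phi_A$ by taking differences. Thus (3) also applies to $\phi_A^Q$, with $|E_Q|$ in place of $|Y|$.

Below, $v$ ranges over the powers of two in $[n^{-2},u]$, and
$$\Lambda=n^{1-\beta}/v.$$
Since $\beta\le1+1/d$, we have $\Lambda\gtrsim u/v\ge1$.

**Lemma B.3.** *Suppose $\beta=\alpha_d$. Let $Q$ be a dyadic cube of side $\ell\in[u,1]$, with $\ell=1$ if $d\ge4$. Put $D_Q=|E_Q|+n\ell^d$. There is a subspace $V_{Q,v}\subset\mathbb R^{E_Q}$ of dimension $\lesssim n^{-\varepsilon}D_Q$ such that, for every half-space $h$,*
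$$\operatorname{dist}^2(\phi_h^Q,V_{Q,v})\lessapprox\ell^{d-2}\Lambda^2+\Lambda I_Q(h,v).$$

*Proof for $d\ge3$.* Put $\sigma=\sum_{e\in E_Q}\sigma_e$. We first bound its Radon transform.

Let $\rho$ be smooth and compactly supported, with $|\hat\rho|\ge1/2$ on the unit ball. Put $\rho_\lambda=\lambda^d\rho(\lambda\,\cdot)$. If $Q_e$ has side $r$, Taylor's theorem and Lemma B.2 give
$$|\sigma_e*\rho_\lambda|\lesssim r\lambda^d\min\{1,(\lambda r)^d\}.$$
At any given point, $\lesssim\max\{1,(\lambda r)^{-d}\}$ blocks of side $r$ contribute. Summing over dyadic $r\le u$ gives $\|\sigma*\rho_\lambda\|_\infty\lesssim u\lambda^d$. Also $\|\sigma*\rho_\lambda\|_1\lesssim u|E_Q|$. By Plancherel's theorem,
$$\int_{|\xi|\le\lambda}|\hat\sigma|^2\lesssim|E_Q|u^2\lambda^d\qquad\text{for all }\lambda>0.$$

Move the origin to the center of $Q$. Choose an even smooth $\chi$ with $1_{[-1/4,1/4]}\le\chi\le1_{[-1/2,1/2]}$. For $(\theta,b)\in S^{d-1}\times\mathbb R$ put
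$$R(\theta,b)=\int\chi\big((\theta\cdot y-b)/v\big)\,d\sigma(y).$$
Plancherel's theorem in $b$, followed by polar coordinates, gives
$$\iint R^2\,db\,d\theta\asymp\int|\hat\sigma(\xi)|^2\,v^2|\hat\chi(v|\xi|)|^2\,|\xi|^{1-d}d\xi\lesssim|E_Q|u^2v^2\sum_{\lambda\in2^{\mathbb Z}}\frac{\lambda}{(1+v\lambda)^2}\lesssim|E_Q|u^2v.\tag{4}$$

Set $T=n^\varepsilon u\,\ell^{(d-1)/2}v^{-(d+1)/2}$. For a half-space $h$ with normal $\theta$ and offset $b$, write $P=\|\phi^Q_h\|^2$ and $I=I_Q(h,v)$. Call $h$ *exceptional* if $P>T+C_1(u/v)I$, where $C_1$ is a large constant.

Use the metric $\ell|\theta-\theta'|+|b-b'|$ on parameters. If $(\theta',b')$ is within $cv$ of $(\theta,b)$, the two affine functions differ by at most $v/8$ on $Q$ and on the support of $\sigma$.

Suppose $h$ is exceptional. Then at least $P/2$ pairs lie on opposite sides of $\partial h$ with both points farther than $v$ from it. The curve of each such pair contributes at least $v/4$ to $R(\theta',b')$. All other curves contribute nonnegatively, and the point masses contribute at least $-CuI$. Hence
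$$R(\theta',b')\ge Pv/8-CuI\ge Tv/16.$$

Take a maximal $cv$-separated family of exceptional half-spaces. The balls of radius $cv/2$ about them are disjoint, and each has measure $\gtrsim v(v/\ell)^{d-1}$. By (4), the family has size
$$\lesssim|E_Q|u^2\ell^{d-1}v^{-d-1}T^{-2}=n^{-2\varepsilon}|E_Q|.$$
Let $V_{Q,v}$ be the span of the vectors $\phi^Q_h$ over this family. An exceptional $h$ differs from some member only at points counted by $I$. For any other $h$, approximate $\phi^Q_h$ by zero. In both cases
$$\operatorname{dist}^2(\phi_h^Q,V_{Q,v})\lesssim T+(u/v)I.$$

If $d=3$, then $T\asymp n^\varepsilon\ell\Lambda^2$, as required. If $d\ge4$, put $w=n^{-2/(d+1)}$, so that
$$\Lambda^2=n^{1-1/d}(w/v)^2,\qquad T\asymp n^{\varepsilon}n^{1-1/d}(w/v)^{(d+1)/2}.$$
For $v\ge w$ this gives $T\lessapprox\Lambda^2$. For $v<w$, use instead (3) with $D=n^{1-\varepsilon}$, whose error is $\lessapprox n^{1-1/d}\le\Lambda^2$.

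*Proof for $d=2$.* Here $\Lambda^2=n^{-5/6}v^{-2}$. Put $D=n^{-2\varepsilon}D_Q$. If $D\le1$, then $|E_Q|\lessapprox1$ and the zero subspace suffices. Otherwise put $t=D^{-2/3}$ and $w=\ell t$.

If $v\le10w$, apply (3). Since $D\ge n^{1-2\varepsilon}\ell^2$, the error is
$$\lessapprox D^{1/2}\lesssim D^{1/2}w^2v^{-2}=\ell^2D^{-5/6}v^{-2}\lessapprox\Lambda^2.$$

If $v>10w$, rescale $Q$ to the unit square and apply Proposition C.1 at width $t$. The dimension is at most $n^\varepsilon D$. Write $I=I_Q(h,v)$. The $v$-neighborhood of $\partial h$ contains $\gtrsim v/w$ disjoint parallel strips of half-width $w$. One of them contains $\lesssim Iw/v$ points. Translating $\partial h$ to its central line reclassifies at most $I$ points. The error is therefore $\lessapprox I+t^{-1/4}Iw/v$. Finally, $t^{-1/4}w=\ell D^{-1/2}\lessapprox u$, so the error is $\lessapprox\Lambda I$. ∎

Call $A$ *admissible* if it is polyhedral when $k\ge3$, or a half-space when $k=2$.

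**Lemma B.4.** *There is $V\subset\mathbb R^E$ with $\dim V\le|E|/50$ such that, for all admissible $A$ and all $v$,*
$$\operatorname{dist}^2(\phi_A,V)\lessapprox\Lambda^2+\Lambda I(A,v).$$

*Proof.* If $d\ge4$ and $k\ge3$, then $\Lambda^2\gtrsim n^{1-1/d}$ and (3) suffices. Otherwise let $V$ be the sum of all the spaces $V_{Q,v}$. Its dimension is $\lesssim n^{1-\varepsilon}\log^2n$. For $k=2$, Lemma B.3 with $\ell=1$ finishes the proof.

Now let $d\le3$. Let $\Sigma$ be the union of the pairwise intersections of the distinct hyperplanes that define $A$. Write $4Q$ for the open cube concentric with $Q$ and four times as wide. Starting from $[0,1)^d$, subdivide $Q$ as long as $4Q$ meets $\Sigma$ and the side of $Q$ exceeds $u$. The resulting partition has $\lesssim\ell^{2-d}$ cubes of each side $\ell$.

Suppose $4Q$ misses $\Sigma$. The sections of the hyperplanes by $4Q$ are then disjoint, so $1_A$ has a constant jump across each section. A section with nonzero jump lies in $\partial A$. Hence on $4Q\setminus\partial A$ we have
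$$1_A=\text{const}+\sum_h\pm1_h,$$
with boundedly many terms, each satisfying $\partial h\cap4Q\subset\partial A$. Since $v\le\ell$, this inclusion gives $I_Q(h,v)\le I_Q(A,v)$. Points on $\partial A$ are also counted by $I_Q(A,v)$. By Lemma B.3, the squared error on $E_Q$ is $\lessapprox\ell^{d-2}\Lambda^2+\Lambda I_Q(A,v)$. These errors sum to the asserted bound, as there are $O(\log n)$ sides $\ell$.

The remaining cubes have side $u$, and we approximate by zero on them. If $\phi_A(e)\ne0$, then either $y_e$ is within $v$ of $\partial A$, or $Q_e$ has diameter greater than $v$ and meets one of the hyperplanes. Each cube contains $\lesssim(u/v)^{d-1}$ blocks of the second kind. Their total number is $\lesssim u^{2-d}(u/v)^{d-1}=uv^{1-d}$, which is $\lesssim\Lambda^2$ for $d=2,3$. ∎

**PROOF OF THEOREM 3.1.** We first describe one reduction step. Suppose $H$ has $n$ atoms with masses in $[\omega,2\omega]$, so that $\omega\le1/n$. Form blocks from these atoms, and let $\mu_e$ be the smaller of the masses of $y_e$ and $y_e'$. For $x\in[-1,1]^E$ consider the probability measure
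$$\widehat H=H+\sum_ex_e\mu_e(\delta_{y_e}-\delta_{y_e'}).$$
Let $\varphi$ be the average over $G_1,\dots,G_m$ of the functions $|y|^2-2\psi$ from Lemma B.1.

Apply Theorem A.2 to the following vectors, each multiplied coordinatewise by $(\mu_e)$:

- a basis of $V$ and the vector $(\varphi(y_e)-\varphi(y'_e))_e$, with threshold $0$;
- the projections onto $V^\perp$ of the vectors $\phi_A$ with $A$ admissible, with threshold $C\sqrt{\log n}$.

There are at most $n^C$ vectors of the second kind, so the hypothesis holds. We obtain $x$ with
$$\int\varphi\,d(\widehat H-H)=0,\qquad|(\widehat H-H)(A)|\lessapprox\omega\operatorname{dist}(\phi_A,V).$$
After replacing $x$ by $-x$ if necessary, at least $|E|/4$ atoms disappear.

Let $f$ be any of the functions $f_S$. It is 1-Lipschitz, because $f_S=\max_{i\in S}\min_{j\notin S}(\psi_i-\psi_j)$ and $\Theta$ has diameter at most one. Its superlevel sets are admissible. Put
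$$\mathcal E(s)=\widehat H(f>s)-H(f>0).$$
Mass moves by at most $\sqrt d\,u$, so $\mathcal E(s)\le0$ for $s>\sqrt d\,u$. For $s\le4n^{-2}$ we use $\mathcal E(s)\le1$.

For the remaining $s$, choose $v\asymp s$ with $v<s/2$. Let $J$ count those of the $n$ atoms that lie in $\{0<f\le s\}$. Put $A=\{f>s/2\}$ and $A'=\{f>s\}$. Then $I(A,v)\le J$ and $\|\phi_A-\phi_{A'}\|^2\le J$. By Lemma B.4,
$$\mathcal E(s)\le(\widehat H-H)(A')-\omega J\le\omega\Big(C_\varepsilon n^{C\varepsilon}\big(\Lambda+\sqrt{\Lambda J}\big)-J\Big)\lessapprox\omega\Lambda\lesssim\frac{n^{-\beta}}s.$$
Integrate in $s$ and apply Lemma B.1. The step removes $\gtrsim n$ atoms and raises the average squared distance by $\lessapprox n^{-\beta}$.

We now iterate. We may assume $L$ is large. Suppose the current measure has $N>L$ atoms. If one has mass below $N^{-4}$, merge it into another, at cost at most $N^{-4}$. Otherwise some dyadic range of masses contains $n\gtrsim N/\log N$ atoms, and we apply the reduction step.

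While $N\in(2^j,2^{j+1}]$, there are at most $2^j$ merges and $O(j)$ reduction steps. Their total cost is at most $C_\varepsilon2^{-j(\beta-C\varepsilon)}$. Sum over $j$ with $2^{j+1}>L$, and rename $\varepsilon$. ∎

**PROOF OF THEOREM 3.2.** Take a nearly optimal solution of (2) with finitely supported $H_i$. Assign each $G_j$ to a nearest $H_i$, and apply Theorem 3.1 in each cluster. A cluster of $m_i$ groups raises (2) by at most $(m_i/m)C_\varepsilon L^{-\beta+\varepsilon}$. Sum over $i$. ∎

## Appendix C

This appendix proves the planar statement used in Lemma B.3.

**Proposition C.1.** *Let $\varepsilon>0$, let $n$ be large in terms of $\varepsilon$, and let $t\in[n^{-2},1]$. For every set $Y$ of at most $n$ points in $[0,1)^2$ there is $V\subset\mathbb R^Y$ with $\dim V\le n^\varepsilon t^{-3/2}$ such that, for every half-plane $h$,*
$$\operatorname{dist}^2(1_h,V)\le n^\varepsilon t^{-1/4}\,\#\{y\in Y:\operatorname{dist}(y,\partial h)\le t\}.$$

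In particular, the half-planes whose boundaries stay farther than $t$ from $Y$ span a space of dimension at most $n^\varepsilon t^{-3/2}$. A net of lines gives only $O(t^{-2})$.

*Proof.* Split the directions into four ranges, change coordinates affinely, and add the constant vector to $V$. It then suffices to treat points in $[0,1)\times\mathbb R$ and lines $h$ whose slope and intercept lie in $[0,1)$. Write $1_h$ for the indicator of the points strictly above $h$. Write $I(h,t)$ for the number of points at vertical distance at most $t$ from $h$.

Fix $\tau=\min\{\varepsilon,1\}/4$ and $\gamma=3/2+\tau$. Constants in this proof may depend on $\tau$. Let $\eta_0$ come from Theorem A.4(a) with exponent loss $\tau/4$, and put $\eta=\min\{\eta_0/2,\tau/3\}$. Choose a dyadic $r$ with $r^\eta\asymp(\log n)^{-5}$. Put $A=C_1r^{-2}\log n$, with $C_1$ large.

We show, by downward induction on dyadic $t\in[n^{-3},1]$, that every $Y$ of size at most $n$ has a subspace with
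$$\dim V\le At^{-\gamma},\qquad\operatorname{dist}^2(1_h,V)\le At^{-1/4}I(h,t).\tag{5}$$
This implies the proposition. For $t\ge r$, a net of $O(t^{-2})$ lines proves (5). Let $t<r$. Points with $y_2\notin[0,2)$ are on the same side of all lines and cost one dimension, so we set them aside.

*Step 1: lines near many points.* Call $h$ *full* if $I(h,t)\ge rt|Y|$. By (3), a space of dimension at most $t^{-3/2}$ approximates each full line with squared error
$$\lesssim|Y|t^{3/4}\le r^{-1}t^{-1/4}I(h,t).$$

*Step 2: a cheap cover.* Let $X$ be the set of pairs $(y,h)$ such that $y\in Y$, the line $h$ is not full, and their vertical distance is at most $r$. Consider the following subsets of $X$, which we call *tests*, each with a price.

1. The point $y$ is a specified element of $Y$. The price is $1/|Y|$.
2. The point $y$ lies in a specified dyadic square of side $\rho\in[t,1]$. The price is $\rho^\gamma$.
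3. The coordinate $y_1$ lies in a specified dyadic interval $J$ of length $a\le1$. The slope of $h$ lies in a specified dyadic interval of length $b\le1$. The height of $h$ at the left end of $J$ lies in a specified dyadic interval of length $\rho=ab\ge t$. The price is $\rho^\gamma$.

Call a test of the third kind a *bundle*. There are finitely many tests, and each pair lies in $O(\log^2n)$ of them.

Let $\pi$ be a finitely supported measure on $X$ of maximal total mass $|\pi|$, subject to giving each test mass at most its price. This is a finite linear program. By maximality, the saturated tests cover $X$. Their total price is $\lesssim|\pi|\log^2n$.

We claim that $|\pi|\le r^\eta$. Suppose not, and let $\mu,\nu$ be the marginals of $\pi/|\pi|$. Push $\pi/|\pi|$ forward by
$$(y,h)\mapsto(y_1,\ h(y_1)-1,\ \text{slope of }h).$$
The preimage of an $(a,b)$-box with $ab\ge r$ is covered by $O(1)$ bundles of comparable dimensions. So the box has mass $\lesssim r^{-\eta}(ab)^\gamma$.

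Divide $[-1,1]^3$ into cubes of side $r$. By pigeonholing on mass and parity, there is a family of mutually $r$-separated cubes whose masses agree within a factor of two and sum to $\gtrsim1/\log(1/r)$. One point from each of these cubes gives a set that satisfies the hypothesis of Theorem A.4(a). It follows that
$$(\mu\otimes\nu)\{\operatorname{dist}(y,h)\le Cr\}\gtrsim r^{1+\tau/4}/\log^2(1/r).$$
In the notation of Theorem A.4(b), this gives $\mathcal B(C'r)\ge r^{\tau/3}$ for a dyadic constant $C'$.

The square tests and the bundles with $a=1$ show that $\mu$ and $\nu$ give mass $\lesssim r^{-\eta}\rho^\gamma$ to $\rho$-balls, for all $\rho\ge t$. Summing Theorem A.4(b) over dyadic scales yields
$$\mathcal B(t)\ge r^{\tau/3}-Cr^{\tau-\eta}\ge\tfrac12r^{\tau/3}.$$
On the other hand, $\mu$ gives each point mass at most $r^{-\eta}/|Y|$, and $\nu$ charges no full line. Hence $\mathcal B(t)\le r^{1-\eta}$. This contradiction proves the claim.

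The saturated tests therefore have total price $\kappa\le(\log n)^{-2}$. In particular, all saturated squares and bundles have $\rho\le1/2$.

*Step 3: rescaling.* At most half the points belong to saturated tests of the first kind. Postpone these, and let $Y'$ be the rest.

For each bundle, an affine map sends $J$ to $[0,1)$ and sends the lines of the bundle to lines with slope and intercept in $[0,1)$. It divides vertical distances by $\rho$. By induction, on any subset of $Y$ lying over $J$, these lines are handled in dimension $A\rho^\gamma t^{-\gamma}$. The squared error is at most $A(2t)^{-1/4}$ times the number of points of that subset within vertical distance $t$ of the line.

Consider first the points of $Y'$ in a maximal saturated square of side $\rho$. The lines meeting this square belong to two bundles with $a=\rho$ and $b=1$. All other lines give constant vectors. So the square costs dimension at most $3A\rho^\gamma t^{-\gamma}$.

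Let $Y''$ be the part of $Y'$ outside these squares. On $Y''$, include the subspaces for all saturated bundles. Also include the vectors $1_{h_0}1_{\{y_1\in J\}}$, where $h_0$ ranges over an $r/2$-net of lines and $J$ over dyadic intervals of length at least $t$. There are $O(r^{-2}t^{-1})$ such vectors.

Let $h$ be a line that is not full. Among the saturated bundles whose conditions on the line are met by $h$, take the maximal intervals $J$. They are disjoint, and over each we use the approximation from one such bundle. By the covering property, every other point of $Y''$ is at vertical distance greater than $r$ from $h$. On those points $1_h$ agrees with some $1_{h_0}$, and this restriction lies in the span of the added vectors.

We have thus treated $Y'$ in dimension at most $(Cr^{-2}+3\kappa A)t^{-\gamma}$. For a full line, the squared error is $\lesssim r^{-1}t^{-1/4}I(h,t)$. For any other line, it is at most $A(2t)^{-1/4}$ times the number of points of $Y'$ counted by $I(h,t)$.

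*Step 4: the postponed points.* Repeat Steps 1–3 on the postponed set. After at most $\log_2(2n)$ rounds no points remain. The sets $Y'$ from different rounds are disjoint. The total dimension and squared error are therefore at most
$$1+\log_2(2n)\,(Cr^{-2}+3\kappa A)\,t^{-\gamma}\qquad\text{and}\qquad\big(2^{-1/4}A+Cr^{-1}\log n\big)\,t^{-1/4}I(h,t).$$
For large $C_1$ and $n$, these bounds give (5). ∎

## Appendix D

Here we prove the lower bound. We build a measure on rational points that no $L$-atom measure can match on certain half-spaces with wide margins. We then realize it as a barycenter whose transport cuts include those half-spaces.

Since $\Delta_{d,k}$ is nonincreasing, we may take $L$ large. Let $Q$ be the least integer with $Q^{d+1}\ge C_2L\log L$, and put $B=KQ$. The constants $K\ge4$ and $C_2$ are fixed in Lemma D.2. Write $\|s\|_{\mathbb T}$ for the distance from $s$ to the nearest integer.

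**Lemma D.1.** *There is a set $Y\subset[0,1]^d$ of $N\asymp Q^{d+1}$ points that is $u$-separated, with $u\asymp N^{-1/d}$. Each point has the form $z/q$, where $z\in\mathbb Z^d$, $1.1Q\le q\le1.2Q$ and $\gcd(z_1,\dots,z_d,q)=1$.*

*Proof.* For each $q$, the number of $z\in\{1,\dots,q\}^d$ with this gcd is $q^d\prod_{p\mid q}(1-p^{-d})\ge q^d/2$. This gives $\asymp Q^{d+1}$ distinct points.

Put $u=c_1Q^{-1-1/d}$, and fix $q,q'$ with greatest common divisor $g$. If $z/q\ne z'/q'$ are within $u$ of each other, then $zq'-z'q$ is a nonzero vector of $g\mathbb Z^d$ of length at most $2uQ^2$. There are $\lesssim(uQ^2/g)^d$ such vectors, and each arises from at most $g^d$ pairs $(z,z')$. In total there are $\lesssim Q^2(uQ^2)^d=c_1^dQ^{d+1}$ close pairs. Choose $c_1$ small and delete one point from each. ∎

Let $\mathcal A$ be the set of $(a,b)\in\mathbb Z^d\times\mathbb Z$ with $0<|a|_\infty\le B$ and $|b|\le d|a|_\infty$. Define
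$$h_{a,b}=\Big\{y:a\cdot y-b>\frac1{4Q}\Big\},\qquad S_{a,b}=\Big\{y:\frac{0.1}Q\le a\cdot y-b\le\frac{0.4}Q\Big\}.$$
No slab $S_{a,b}$ meets $Y$, because $a\cdot z/q-b$ is a multiple of $1/q$.

**Lemma D.2.** *For suitable $K$ and $C_2$ there is a probability measure $H$ on $Y$ such that every probability measure $\widehat H$ on $\mathbb R^d$ with at most $L$ atoms satisfies*
$$\sum_{(a,b)\in\mathcal A}\big|\widehat H(h_{a,b})-H(h_{a,b})\big|\gtrsim L\,N^{-1/2-1/(2d)}.$$

*Proof.* Regard $f\in\mathbb R^Y$ as a signed measure, and put $Tf=(f(h_{a,b}))_{(a,b)\in\mathcal A}$. We first show that $T$ has at least $N/4$ singular values that are $\gtrsim u^{(1-d)/2}$.

The starting point is the classical half-space discrepancy estimate (cf. Beck & Chen, 1987; Alexander, 1990). For $\gamma\in\Omega=[0,1]^{d-1}\times[0,d]$, put
$$h_\gamma=\Big\{y:\sum_{i<d}\gamma_iy_i+y_d>\gamma_d\Big\},\qquad T_0f(\gamma)=f(h_\gamma).$$
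If $f$ has total mass zero, Plancherel's theorem in $\gamma_d$ gives
$$\|T_0f\|^2_{L^2(\Omega)}\asymp\int_{\mathcal C}|\hat f(\xi)|^2|\xi_d|^{-d-1}d\xi,\qquad\mathcal C=\{\xi:\xi_i/\xi_d\in[0,1]\text{ for }i<d\}.$$
The cone $\mathcal C$ contains a ball of radius $C/u$ on which $|\xi|\lesssim1/u$. Integrate $|\hat f|^2$ against a nonnegative smooth bump on that ball. For large $C$, the separation of $Y$ makes the resulting quadratic form in $f$ diagonally dominant, so it is $\gtrsim u^{-d}\|f\|^2$. Hence
$$\|T_0f\|^2\ge c_2u\|f\|^2,\tag{6}$$
with $c_2$ independent of $K$.

By Dirichlet's theorem, each $\gamma\in\Omega$ has an approximation $|\gamma-p/r|_\infty\le r^{-1}B^{-1/d}$ with $p\in\mathbb Z^d$ and $1\le r\le B$. Take the least such $r$, and call $\gamma$ *good* if $r>K^{-1/2}B$. The other parameters form a set of measure
$$\lesssim\sum_{r\le K^{-1/2}B}r^d\cdot r^{-d}B^{-1}\le K^{-1/2}.$$

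For good $\gamma$, round $h_\gamma$ to $h_{a,b}$ with $a=(p_1,\dots,p_{d-1},r)$ and $b=p_d$. This moves the parameter by $\lesssim K^{-1/2}u$. Round every other $\gamma$ to a fixed grid of at most $N/4$ parameters, which moves it by $\lesssim u$. Let $T_1$ be $T_0$ with the rounded half-spaces.

The squared Hilbert–Schmidt norm of $T_0-T_1$ is the integral over $\gamma$ of the number of reclassified points. A fixed point is reclassified by a set of good parameters of measure $\lesssim K^{-1/2}u$. Any other parameter reclassifies $\lesssim Nu$ points, by separation. Thus
$$\|T_0-T_1\|_{\mathrm{HS}}^2\lesssim K^{-1/2}Nu,$$
with a constant independent of $K$. Fix $K$ so large that $\|(T_0-T_1)f\|^2\le c_2u\|f\|^2/4$ on a subspace of codimension at most $N/4$.

Require also that $f$ have total mass zero and vanish on the grid half-spaces. A subspace of dimension at least $N/4$ remains. Each $(a,b)$ receives good parameters of measure $\lesssim u^d$. On this subspace, (6) therefore gives
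$$u\|f\|^2\lesssim\|T_1f\|^2\lesssim u^d\|Tf\|^2.$$
This proves the claim about singular values.

Now let $f=2+\xi$, where $\xi$ is a vector of independent signs. Let $V\subset\mathbb R^{\mathcal A}$ have dimension at most $2L\le N/8$. The composition of $T$ with the projection onto $V^\perp$ still has at least $N/8$ singular values $\gtrsim u^{(1-d)/2}$. By Theorem A.5,
$$\operatorname{dist}(Tf,V)\gtrsim u^{(1-d)/2}\sqrt N\tag{7}$$
except with probability $2e^{-cN}$.

Since $|\mathcal A|\lesssim N$, there are at most $N^C$ distinct vectors $(1_{h_{a,b}}(y))_{\mathcal A}$ with $y\in\mathbb R^d$. Consider the subspaces spanned by at most $L$ of these and at most $L$ coordinate vectors. There are at most $N^{CL}$ of them. For large $C_2$, some $f$ satisfies (7) for all of them.

Normalize this $f$ to a probability measure $H$. For any $L$-atom $\widehat H$, the vector $(\widehat H(h_{a,b})-H(h_{a,b}))_{\mathcal A}$ has norm $\gtrsim\sqrt u$ even after its $L$ largest entries in absolute value are deleted. It has $\lesssim N$ entries. Each deleted entry therefore has absolute value $\gtrsim\sqrt{u/N}$. ∎

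The next lemma constructs a potential that is minimized at every point of $Y$ and that penalizes mass placed in the slabs.

**Lemma D.3.** *There are a probability distribution $\omega$ on $\mathbb Z^d$, an even smooth 1-periodic function $g$, and a constant $c_*$ with the following properties.*

*(i) $\omega$ has mean zero and covariance $\sigma^2\mathrm{Id}$, with $\sigma\asymp Q$. Also $\omega(a)\gtrsim Q^{-d}$ for $|a|_\infty\le B$.*

*(ii) The function $\varrho=1-g''$ is positive, and $\varrho(t)\gtrsim Q$ when $\|t\|_{\mathbb T}\le1/Q$.*

*(iii) The function $\Phi(y)=c_*+\sum_a\omega(a)g(a\cdot y)$ vanishes on $Y$. For every $y\in\mathbb R^d$,*
$$\sum_{(a,b)\in\mathcal A}\omega(a)1_{S_{a,b}}(y)\lesssim Q\,\Phi(y).$$

*Proof.* Let $\kappa$ be the fourfold convolution of $1_{[-1/4,1/4]}$, normalized so that $\kappa(0)=1$. It is even, supported on $[-1,1]$, and strictly decreasing on $[0,1]$. Its Fourier transform is a positive multiple of $(\sin(\pi\xi/2)/\xi)^4$. Put $\omega(a)=\prod_iB^{-1}\hat\kappa(a_i/B)$. Poisson summation gives
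$$\hat\omega(y):=\sum_a\omega(a)e^{2\pi ia\cdot y}=\prod_i\kappa(B\|y_i\|_{\mathbb T}).$$
In particular $\omega$ has total mass one, and (i) follows from the formula for $\hat\kappa$.

Let $\zeta$ be even and smooth with values in $[0,1]$. Require $\zeta=1$ on $[1.1,1.2]$, and $\zeta(x)=0$ unless $1<|x|<1.3$. Put
$$\phi(x)=(1-|x|)_+^2-c_0x^2\zeta(x),\qquad g(t)=\sum_{j\ne0}\frac{\phi(j/Q)}{4\pi^2j^2}e^{2\pi ijt}.$$
We have
$$\int(1-|x|)_+^2e^{isx}dx=\frac4{s^2}\Big(1-\frac{\sin s}s\Big)\asymp\frac1{1+s^2}.$$
Hence $\hat\phi(s)\asymp(1+s^2)^{-1}$ for a small constant $c_0\in(0,1/2]$. By Poisson summation,
$$\varrho(t)=\sum_j\phi(j/Q)e^{2\pi ijt}=Q\sum_{l\in\mathbb Z}\hat\phi\big(Q(t+l)\big),$$
which proves (ii).

Choose $c_*$ so that $2\pi^2\Phi=U+c_0Q^{-2}(1-Z)$, where
$$U(y)=\sum_{1\le j<Q}\frac{(1-j/Q)^2}{j^2}\,\hat\omega(jy),\qquad Z(y)=\sum_{Q<j<1.3Q}\zeta(j/Q)\,\hat\omega(jy).$$
For $y=z/q\in Y$, we have $\hat\omega(jy)=0$ unless $q$ divides $j$. So $U(y)=0$ and $Z(y)=1$, and $\Phi$ vanishes on $Y$.

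Put $Z^*(y)=\max_{Q<j<1.3Q}\hat\omega(jy)$. We claim that
$$2\pi^2\Phi\ge U/2+c_0Q^{-2}(1-Z^*)\ge0.\tag{8}$$
This is immediate if at most one term of $Z(y)$ is nonzero. Suppose the terms $j\ne j'$ are both nonzero. Then $y$ is within $1/(BQ)$, in the maximum norm, of rational points $z/j$ and $z'/j'$. These coincide, since $2/(BQ)<1/(jj')$. Their reduced denominator $q$ divides $j-j'$, so $q\le0.3Q$.

Every contributing index is then a multiple of $q$, and there are at most $Q/q$ of them. Each satisfies $\hat\omega(jy)\le\hat\omega(qy)$, by the monotonicity of $\kappa$. Thus
$$c_0Q^{-2}Z(y)\le\frac{c_0\,\hat\omega(qy)}{Qq}\le\frac12\cdot\frac{(1-q/Q)^2}{q^2}\,\hat\omega(qy)\le\frac{U(y)}2,$$
and (8) follows.

It remains to prove the inequality in (iii). Suppose first that $Z^*(y)>\kappa(1/(20d))$. Then some $j\in(Q,1.3Q)$ has $\|jy_i\|_{\mathbb T}\le1/(20dB)$ for all $i$. Hence $\|j\,a\cdot y\|_{\mathbb T}\le1/20$ whenever $|a|_\infty\le B$. But $y\in S_{a,b}$ would give $j\,a\cdot y\in\mathbb Z+[0.1,0.52]$. So the left side of (iii) is zero.

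Otherwise $1-Z^*(y)\gtrsim1$. Put $J=\lfloor Q/2\rfloor$. The Fejér kernel gives
$$1\{\|s\|_{\mathbb T}\le0.4/Q\}\lesssim J^{-1}\sum_{|j|<J}(1-|j|/J)e^{2\pi ijs}.$$
Set $s=a\cdot y$ and average over $\omega$. The left side of (iii) is then $\lesssim Q^{-1}+QU(y)$, which is $\lesssim Q\Phi(y)$ by (8). ∎

**PROOF OF THEOREM 4.1.** Take $H$ from Lemma D.2. On the pairs $(a,t)$ with $a\in\mathbb Z^d\setminus\{0\}$ and $|t|\le d|a|_\infty+1$, define the probability measure
$$\nu(a,dt)=\frac{\omega(a)\,|a|\,\varrho(t)\,dt}{\lambda\sigma^2}.$$
Since $\varrho$ has mean one, the normalizing constant satisfies $\lambda\asymp1$. Put
$$x_a=\frac{\lambda a}{2|a|},\qquad p=H(a\cdot y>t),\qquad G_{a,t}=p\,\delta_{x_a}+(1-p)\,\delta_{-x_a}.$$
Let $F(\cdot)=\int W_2^2(\cdot,G_{a,t})\,d\nu$.

For $G_{a,t}$ and a probability measure $\widehat H$, the minimum in (1) is the minimum over $t'$ of
$$\frac\lambda{2|a|}\Big(\int|a\cdot y-t'|\,d\widehat H+(2p-1)t'\Big).$$
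This is a convex function of $t'$, with right derivative $\frac\lambda{|a|}\big(p-\widehat H(a\cdot y>t')\big)$. For $\widehat H=H$ it is therefore minimized at $t'=t$. Consequently,
$$W_2^2(\widehat H,G_{a,t})-W_2^2(H,G_{a,t})=\int\Big(|y|^2-\frac\lambda{|a|}|a\cdot y-t|\Big)d(\widehat H-H)+\frac{2\lambda}{|a|}R_{a,t},\tag{9}$$
where
$$R_{a,t}=\sup_{t'}\int_t^{t'}\big(\widehat H(a\cdot y>s)-p\big)\,ds\ge0.$$

For $T>0$, the even function $s\mapsto\int_{-T}^T|s-t|\varrho(t)\,dt$ has second derivative $2\varrho1_{[-T,T]}$. Up to an additive constant, it equals $s^2-2g(s)$ on $[-T,T]$ and is no larger elsewhere. By Lemma D.3(i), the $\nu$-average of the integrand in (9) is thus at least $2\sigma^{-2}\Phi(y)$ plus a constant, with equality on $[0,1]^d$. Since $\Phi$ vanishes on $Y$,
$$F(\widehat H)-F(H)\ge\frac2{\sigma^2}\Big(\int\Phi\,d\widehat H+\sum_{a\ne0}\omega(a)\int_{|t|\le d|a|_\infty+1}R_{a,t}\,\varrho(t)\,dt\Big).\tag{10}$$
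Both terms are nonnegative, so $H$ is a barycenter.

Fix $(a,b)\in\mathcal A$ and $t\in b+[0.2/Q,\,0.3/Q]$. The slab $S_{a,b}$ misses $Y$, so $p=H(h_{a,b})$. Choosing $t'=t\pm0.1/Q$ gives
$$\big|\widehat H(h_{a,b})-H(h_{a,b})\big|\le10Q\,R_{a,t}+\widehat H(S_{a,b}).$$
By Lemma D.3(ii), the integral of $\varrho$ over this range of $t$ is $\gtrsim1$. Average over the range, multiply by $\omega(a)$, and sum over $\mathcal A$. Lemma D.3(iii) bounds the slab terms by $CQ\int\Phi\,d\widehat H$. With (10), we obtain
$$\sum_{\mathcal A}\omega(a)\big|\widehat H(h_{a,b})-H(h_{a,b})\big|\lesssim Q\sigma^2\big(F(\widehat H)-F(H)\big).$$
If $\widehat H$ has at most $L$ atoms, Lemmas D.2 and D.3(i) now give
$$F(\widehat H)-F(H)\gtrsim Q^{-d-3}L\,N^{-1/2-1/(2d)}\asymp\frac LN\,N^{-\alpha_d}\gtrsim L^{-\alpha_d}(\log L)^{-3}.\tag{11}$$

Finally, we turn this barycenter problem into an MWM data set. Shrink space by a constant factor so that $H$ and all $G_{a,t}$ are supported in $\Theta$. For each $m$, choose measures $P^1,\dots,P^m\in\mathcal O_2$ with rational weights, so that their empirical distribution converges to the law of $G_{a,t}$ as $m\to\infty$. Each $P^j$ is the empirical measure of a finite group.

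The functions $W_2^2(\widehat H,\cdot)$ are uniformly Lipschitz on the compact space of probability measures on $\Theta$. Hence $F_m=\frac1m\sum_jW_2^2(\cdot,P^j)$ converges uniformly to $F$.

Take $M=1$. Choosing $G_j=P^j$ gives $\mathrm{OPT}\le F_m(H)$. For arbitrary $G_j$ and $\widehat H$, the triangle and Cauchy–Schwarz inequalities give
$$W_2^2(G_j,P^j)+\frac1mW_2^2(G_j,\widehat H)\ge\frac1{m+1}W_2^2(P^j,\widehat H).$$
Therefore $\mathrm{OPT}_L\ge\frac m{m+1}\inf_{\mathcal O_L}F_m$. Letting $m\to\infty$ and applying (11) completes the proof. ∎
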